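# How far contrast can move the intrinsic tuning of a stable excitatory-inhibitory chain

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In a chain of Wilson-Cowan circuits with nearest-neighbor coupling, the preferred spatial frequency can change with stimulus contrast. We study how large this effect can be for static gratings, without discarding harmonics. Using designed gain functions and finely tuned weights, we construct globally stable chains whose preferred frequency follows any prescribed smooth path while tuning stays arbitrarily narrow. The price is a range of contrasts that is exponential in the ratio of shift to bandwidth. For long waves, the peak can move at any rate below

$$\sqrt{12/(\pi^2+3)}\approx 0.966$$

half-widths per $e$-fold growth of the peak response. No chain whose responses are continuous and nondecreasing in contrast can sustain three times this rate. Among such chains the constant is optimal in the limit where excitatory and inhibitory rates coincide, provided that gain functions are odd, uniform states are stable, and responses within the passband are nearly sinusoidal and nearly equally driven. Under those conditions a cubic nonlinearity keeps the peak within about one half-width of a fixed frequency.

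## Introduction

We ask how much the preferred spatial frequency of a cortical network can change with contrast when the network must meet three requirements:

- **Canonical circuitry:** Each node has one excitatory and one inhibitory cell, weights are fixed, and only neighboring nodes are coupled.
- **Stability:** Activity settles to a single steady state under each static stimulus.
- **Selectivity:** Tuning is narrow at every contrast along the way.

The question comes from the study by Gepshtein et al. (2018) of a chain built from the circuit of Wilson and Cowan (1972). Expanding the nonlinearity to third order, keeping the main harmonic, and giving excitatory and inhibitory cells a common amplitude $\mathcal A$, they obtained the resonant frequency

$$k_{\rm res}^2=b-\mathcal A^2(\xi_I-\xi_E).$$

Here $b,\xi_E,\xi_I$ are constants of the circuit, so each chain shifts its preference in one direction. Gepshtein et al. (2022) developed the same approximation and compared it with recordings from cortical area MT (Pawar et al., 2019). Earlier simulations of the chain had produced a shift of 43% (Savel'ev and Gepshtein, 2014), and Rubin et al. (2015) found that resonant frequency grows with input strength in supralinear networks. We know of no earlier result that bounds the shift, or that establishes a large shift together with stability of the full nonlinear chain.

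Our argument has two parts. The first is a construction (Theorem 1). We choose the gain functions so that each level of activity has its own intrinsic frequency, and so that the quadratic form governing stability is a square plus a positive term. The preference can then travel any number of octaves and reverse any finite number of times.

The second part bounds from below the growth of response that a given shift requires. An elementary argument shows that the rate of shift in our long-wave examples is within a factor of three of the best possible for nondecreasing contrast responses (Theorem 2). The exact constant follows when, along with stability, we impose precise versions of the two simplifications of Gepshtein et al. (2018): equal excitatory and inhibitory activity, and a dominant main harmonic (Theorem 3).

## Approach

Let $(Sr)(l)=\frac12[r(l+1)+r(l-1)]$ for nodes $l\in\mathbb Z$. The chain is

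$$
\begin{aligned}
\tau_E\,\dot r_E&=-r_E+g_E\big(W_{EE}r_E-W_{EI}r_I+\alpha j\big),\\
\dot r_I&=-r_I+g_I\big(W_{IE}r_E-W_{II}r_I+(1-\alpha)j\big).
\end{aligned}\tag{1}
$$

Here $W_{EE}=w_{EE}+2\tilde w_{EE}S$, and similarly for the other connections. All eight weights are nonnegative, $0\le\alpha\le1$, and the gain functions $g_E,g_I$ are increasing. Rates are measured from a baseline, so they may be negative.

Suppose that steady states are unique. Let $U(\theta)$ be the steady value of $r_E(0)$ under the grating $j(l)=j_0\cos(kl+\theta)$, where $0\le k\le\pi$. By translation invariance $r_E(l)=U(kl+\theta)$, so $S$ acts on $U$ by averaging the shifts $\theta\pm k$. We write

$$[f]_n=\frac1\pi\int_0^{2\pi}f(\theta)\cos n\theta\,d\theta,\qquad\text{so that}\qquad [Sf]_n=\cos(nk)\,[f]_n .\tag{2}$$

The *response* is $\mathcal E(k,j_0)=[U]_1$, the main harmonic of the exact solution. We measure frequency by $c=\cos k$, which for long waves is equivalent to using $k^2$. The *peak response* is $\mathcal A(j_0)=\max_k\mathcal E$, and $c_{\rm res}(j_0)$ denotes any maximizing value of $c$. The *passband* is the set of $c$ where $\mathcal E\ge\mathcal A/2$. Tuning has *half-width at most $h$* if the passband lies in a closed interval of length $2h$ inside $(-1,1)$.

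Angle brackets denote averages over $x\in[-1,1]$ with density $\frac2\pi\sqrt{1-x^2}$. Integration by parts gives a standard formula for the describing function (Gelb and Vander Velde, 1968):

$$[f(a\cos\theta)]_1=a\,\langle f'(ax)\rangle .\tag{3}$$

Put $\ell(u)=\ln(2\sqrt e\,|u|)$. Since $x^2$ has the Beta$(\frac12,\frac32)$ distribution, $\ln x^2$ has mean $-1-2\ln2$ and variance $1+\pi^2/3$. Hence

$$\langle\ell(x)\rangle=0,\qquad \langle\ell(x)^2\rangle=\sigma^2:=\frac{\pi^2+3}{12}.\tag{4}$$

Our tuning curves will be tilted Lorentzians. For $|\nu|\le1/\sigma$, let $\Lambda_\nu(z)$ be the solution $a>0$ of

$$a\,\big[(z-\nu\ln a)^2+1\big]=1.\tag{5}$$

The left side tends to zero with $a$ and has slope $(z-\nu\ln a-\nu)^2+1-\nu^2\ge1-\sigma^{-2}>0$. So the solution is unique, and for $0<a\le1$,

$$\Lambda_\nu(z)\ge a\iff|z-\nu\ln a|\le\sqrt{1/a-1}.\tag{6}$$

In particular, $\Lambda_\nu$ has its peak of $1$ at $z=0$ and has half-width $1$.

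## Results

### Prescribed paths of preference

Let $\chi:\mathbb R\to(-1,1)$ be a smooth path, constant outside a bounded interval on each side, such that

$$\sigma^2\chi'^2\le1-\delta\quad\text{for some }0<\delta\le1.$$

Any smooth path of this kind meets the slope condition once it is traversed slowly enough.

**Theorem 1.** *Fix $\chi$ and $T,\tau_E>0$. For every sufficiently small $h>0$ there is a chain (1), with smooth, odd, bounded, strictly increasing gain functions, and a unit of contrast $j_*$, with the following properties. Write $C=j_0/j_*$.*

*(a) Every bounded static stimulus has a unique steady state. It attracts all bounded initial states exponentially, uniformly along the chain.*

*(b) The response $\mathcal E(k,j_0)$ is continuous, and strictly increasing in $j_0$.*

*(c) For $0<C\le e^{T/h}$, we have $C/K\le\mathcal A\le KC$, and the passband lies within $Kh$ of $\chi(h\ln C)$. The constant $K$ depends only on $\delta$.*

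*(d) For each $\varepsilon>0$ there is $k_0(\varepsilon,\delta)>0$ with the following property. If $\chi\ge\cos k_0$ and $h$ is small enough, then for all $k$ and all $0<C\le e^{T/h}$,*

$$\left|\frac{\mathcal E}{C}-\Lambda_\nu\!\left(\frac{\cos k-\chi(h\ln C)}{h}\right)\right|\le\varepsilon,\qquad \nu=\chi'(h\ln C),$$

*and $|U-\mathcal E\cos\theta|\le\varepsilon\mathcal E$ throughout the passband.*

To build the chain, set

$$m(u)=\chi(h\ell(u)),\qquad M(u)=\int_0^um,\qquad u_0=\frac3\delta e^{T/h}.$$

The function $m$ is constant near zero. It is therefore smooth, even and Lipschitz, and $|m|<1$. Define a smooth odd function $F$ by

$$F'(u)=m(u)^2+h^2\big[1-\sigma^2\chi'(h\ell(u))^2\big]\qquad(|u|\le u_0).\tag{7}$$

Extend it to $(-2u_0,2u_0)$ so that $F'\ge m^2+\delta h^2$ everywhere and $F\to\pm\infty$ at the ends. Put $\kappa=\delta h^2/4$, and choose positive constants with

$$\eta\le\min(h^3,\tfrac1{10}),\qquad \eta\,(2+4u_0\operatorname{Lip}m)\le2\kappa,\qquad \beta=\frac{\eta\kappa\min(1,\tau_E^2)}{128},\qquad\lambda=\beta\eta .$$

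The chain has $\alpha=1$, $j_*=\lambda h^2$, and

$$
\begin{gathered}
W_{EE}=1+\beta S,\qquad W_{EI}=\beta S,\qquad W_{IE}=1+\eta S,\qquad W_{II}=0,\\
g_E^{-1}(u)=u+\lambda F(u),\qquad g_I(v)=v-2\eta M(v)\quad(|v|\le4u_0).
\end{gathered}\tag{8}
$$

Beyond $4u_0$, continue $g_I$ as a smooth, odd, bounded, strictly increasing function of bounded slope. The next two sections prove that this chain has properties (a)–(d).

### Stability under static stimulation

Write $u=r_E$ and $v=u+\eta Su$. In a steady state $|u|<2u_0$ and $r_I=g_I(v)$. Substituting in the excitatory equation gives exactly

$$\mathcal N(u):=\mathcal B(u)+F(u)=j/\lambda,\qquad \mathcal B(u):=S^2u-2SM(u+\eta Su).\tag{9}$$

Since $S$ is self-adjoint with norm at most one, the derivative of $\mathcal N$ satisfies

$$
\begin{aligned}
(p,\mathcal N'(u)p)&=\|Sp-m(v)p\|^2+\big(p,[F'(u)-m(v)^2]p\big)-2\eta\,(Sp,m(v)Sp)\\
&\ge(4\kappa-4\eta u_0\operatorname{Lip}m-2\eta)\|p\|^2\ \ge\ 2\kappa\|p\|^2 .
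\end{aligned}\tag{10}
$$

This holds for every pattern $u$ with $\sup|u|<2u_0$. It holds both for square-summable sequences $p$ and for square-integrable functions of $\theta$.

To treat bounded sequences we use exponential weights, following Combes and Thomas (1973). Fix a node $l_0$, and for the rest of this section let $\|p\|^2=\sum_le^{-2\gamma|l-l_0|}p(l)^2$. Conjugation by the weight leaves $F'(u)$ unchanged. It changes the uniformly bounded five-diagonal matrix $\mathcal B'(u)$ by $O(\gamma)$. For a small $\gamma$ independent of $l_0$, we thus have $\|S\|\le1.1$ and, integrating along segments,

$$\big(u-\hat u,\mathcal N(u)-\mathcal N(\hat u)\big)\ge\kappa\|u-\hat u\|^2,\qquad \|\mathcal B(u)-\mathcal B(\hat u)\|\le4\|u-\hat u\|.\tag{11}$$

The second inequality holds for all bounded sequences.

The map $u\mapsto g_E(u-\lambda\mathcal B(u)+j)$ sends $[-2u_0,2u_0]^{\mathbb Z}$ to itself and is continuous in the product topology. By the Schauder-Tychonoff theorem it has a fixed point $u^*$, which solves (9). The argument of $g_E$ is bounded, so $\sup|u^*|<2u_0$. By (11), the solution is unique and is Lipschitz in $j$ in the weighted norm. Hence $U$ is continuous in $(k,j_0,\theta)$ and Lipschitz in $\theta$.

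Now take any bounded initial state. After a finite time $|u|\le3u_0$, so the formula for $g_I$ in (8) applies. We treat the excitatory equation as a forward-backward flow, an established view of rate networks (Centorrino et al., 2024; Montanari et al., 2026). Set

$$p=u-u^*,\qquad q=\tau_E\dot u,\qquad y=r_I-g_I(v).$$

Then $u+q=g_E(u-\lambda\mathcal B(u)-\beta Sy+j)$. Applying $g_E^{-1}$ gives

$$q=-\lambda[\mathcal N(u+q)-\mathcal N(u^*)]+\lambda[\mathcal B(u+q)-\mathcal B(u)]-\beta Sy.$$

Take the inner product with $p+q$ and use (11):

$$
\begin{aligned}
\frac{\tau_E}2\frac{d}{dt}\|p\|^2+\|q\|^2&\le-\lambda\kappa\|p+q\|^2+\big(4\lambda\|q\|+2\beta\|y\|\big)\|p+q\|\\
&\le-\frac{\lambda\kappa}2\|p+q\|^2+\frac{16\lambda}{\kappa}\|q\|^2+\frac{4\beta}{\eta\kappa}\|y\|^2 .
\end{aligned}
$$

By the choice of $\beta$, the last two coefficients are at most $1/4$ and $\tau_E^2/32$. The inhibitory equation reads $\dot y=-y-g_I'(v)(1+\eta S)q/\tau_E$, and $g_I'(v)(1+\eta S)$ has norm at most $2$. Therefore

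$$\frac d{dt}\|y\|^2\le-\|y\|^2+\frac4{\tau_E^2}\|q\|^2 .$$

Combining the two inequalities,

$$\frac d{dt}\Big(\frac{\tau_E}2\|p\|^2+\frac{\tau_E^2}{16}\|y\|^2\Big)\le-\frac{\lambda\kappa}2\|p+q\|^2-\frac12\|q\|^2-\frac{\tau_E^2}{32}\|y\|^2 .$$

Since $\|p\|^2\le2\|p+q\|^2+2\|q\|^2$, the quantity in parentheses decays exponentially. Neither its rate nor the bound on its initial value depends on $l_0$, which proves (a).

### Distributed periodic stimulation

For a grating, (9) becomes $\mathcal N(U)=h^2C\cos\theta$. Comparing two contrasts by means of (10) gives $(C-\hat C)(\mathcal E-\hat{\mathcal E})>0$, which completes (b).

Uniqueness and symmetry imply that $U$ is even and that $U(\theta+\pi)=-U(\theta)$. So $V=U/C$ has an expansion $\sum_{n\ge1}V_n\cos n\theta$, with $V_1=\mathcal E/C>0$. Differentiate the equation in $\theta$, pair it with $U'$, and apply (10). This gives the first inequality below, and the Cauchy-Schwarz inequality gives the rest:

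$$\sum_nn^2V_n^2\le\frac2\delta V_1\le\frac4{\delta^2},\qquad \sup|V|^2\le\frac{\pi^2}{3\delta}V_1\le\frac9{\delta^2}.\tag{12}$$

For $C\le e^{T/h}$ we thus have $|U|\le u_0$, and (7) applies. Below, $K$ denotes constants that depend only on $\delta$.

Put $\chi_0=\chi(h\ln C)$ and $m_1(v)=[m(Cv)-\chi_0]/h$, so that $|m_1(v)|\le|\ell(v)|$. Define

$$P(v)=\int_0^vm_1,\qquad Q(v)=\int_0^v\big[m_1^2+1-\sigma^2\chi'(h\ln C+h\ell)^2\big].$$

The integrands are bounded by $|\ell|$ and $1+\ell^2$, which are locally square integrable. Hence $P$ and $Q$ are Hölder continuous on $|v|\le3/\delta$, with exponent $1/2$ and constant $K$. We have

$$M(Cv)/C=\chi_0v+hP(v),\qquad F(Cv)/C=\chi_0^2v+2h\chi_0P(v)+h^2Q(v).$$

With $z_n=(\cos nk-\chi_0)/h$, the $n$th harmonic of (9) is therefore

$$z_n^2V_n-2z_n[P(V)]_n+[Q(V)]_n=[\cos\theta]_n+e_n,\qquad|e_n|\le K\eta/h^2\le Kh.\tag{13}$$

The error $e_n$ comes from replacing $M(U+\eta SU)$ by $M(U)$. Using (13) when $|z_n|\ge1$ and (12) otherwise, we find

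$$|V_n|\le\frac{K}{1+|z_n|}.\tag{14}$$

At $z_1=0$, (13) gives $[Q(V)]_1\ge1/2$ for small $h$. Hölder continuity then forces $\sup|V|\ge1/K$, and (12) gives $V_1\ge1/K$. Together with (14) for $n=1$, this proves (c).

To prove (d), write $z=z_1$. By (6) and (14), there is $Z(\varepsilon,\delta)$ such that $V_1$ and $\Lambda_\nu(z)$ both lie in $[0,\varepsilon]$ when $|z|>Z$. Enlarge $Z$ so that $|z|\le Z$ covers the passband. It remains to treat $|z|\le Z$.

Take $k_0\le\pi/4$. For small $h$ we then have $k_1\le k\le2k_0$, where $k_1=\frac12\arccos(\max\chi)>0$. Let $n_0=\lfloor\pi/2k_0\rfloor$. For $2\le n\le n_0$, the difference $\cos k-\cos nk\ge\cos k-\cos2k$ is bounded away from zero, so $V_n=O(h)$ by (14). By (12), the remaining harmonics satisfy $\sum_{n>n_0}|V_n|\le K/\sqrt{n_0}$. Writing $a=V_1$, we obtain

$$\sup_\theta|V-a\cos\theta|\le K\sqrt{k_0}+O(h).\tag{15}$$

Here and below, $O(\cdot)$ may depend on $\chi$, $\delta$, $Z$ and $k_0$, but not on $k$ or $C$.

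Let $f(v)=z^2v-2zP(v)+Q(v)$. Equation (13) says $[f(V)]_1=1+O(h)$. By (15) and Hölder continuity,

$$\big|[f(a\cos\theta)]_1-1\big|\le K'k_0^{1/4}+O(\sqrt h),$$

where $K'$ depends only on $\delta$ and $Z$. Taylor's theorem gives

$$f'(v)=(z-\nu\ell(v))^2+1-\sigma^2\nu^2+O\big(h(1+|\ell(v)|^3)\big).$$

Now use (3), (4) and $\ell(ax)=\ln a+\ell(x)$. The variance of $\nu\ell(x)$ cancels the term $-\sigma^2\nu^2$, and $a(1+|\ln a|^3)$ is bounded, so

$$[f(a\cos\theta)]_1=a\big[(z-\nu\ln a)^2+1\big]+O(h).$$

Thus $a$ solves (5) up to an error that becomes arbitrarily small when we choose first $k_0$ and then $h$. The lower bound on the slope in (5) yields $|a-\Lambda_\nu(z)|\le\varepsilon$. In the passband $a\ge1/K$, so (15) also gives the claim about the waveform. This completes the proof of Theorem 1. ∎

By (6), part (d) implies that the peak response is $(1+O(\varepsilon))C$ and the half-width is $(1+O(\varepsilon))h$. Along a stretch where $\chi$ has constant slope $\nu$, the peak moves by $\nu h$ per unit of $\ln C$, up to a total error $O(h)$. In summary, long waves can sustain *any rate below $1/\sigma\approx0.966$ half-widths per $e$-fold of response*, in either direction and over any number of octaves.

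### Limit on the rate of shift

Now consider an arbitrary chain. Call its responses *regular* if $\mathcal E$ is continuous, vanishes at $j_0=0$, is nondecreasing in $j_0$, and has $\mathcal A>0$ for $j_0>0$.

Suppose the peak response at most doubles between two contrasts. The frequency preferred at the lower contrast then lies in the passband at the higher one, since its response has not fallen. The two preferences therefore differ by at most the full width of tuning. Dividing any range of contrasts into such steps proves the following.

**Theorem 2.** *If responses are regular and the half-width is at most $h$ for $0<j_1\le j_0\le j_2$, then*

$$|c_{\rm res}(j_2)-c_{\rm res}(j_1)|\le2h\left(1+\log_2\frac{\mathcal A(j_2)}{\mathcal A(j_1)}\right).$$

A shift $\Delta$ thus requires the peak response to grow by a factor of at least $2^{\Delta/(2h)-1}$. The sustained rate is at most $2/\ln2\approx2.885$, which is less than $3/\sigma$.

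Stability alone would not give this bound. Take $\alpha=\frac12$, $W_{EE}=W_{IE}=0$, $W_{II}=S/2$, $W_{EI}=1+S/2$ and $g_E=\tanh$. Let $g_I^{-1}(r)=r+\eta\varphi(r)$ for $|r|\le4$, where $\varphi$ is an odd polynomial and $\eta$ is small, and continue $g_I$ with slope below $3/2$. The inhibitory cells form a contracting system that drives the excitatory cells, so the chain is globally stable. In the steady state $r_E=\tanh(\eta\varphi(r_I))$. As $\eta\to0$, uniformly for $j_0\le3$,

$$\mathcal E/\eta\to a\langle\varphi'(ax)\rangle,\qquad a=j_0/(2+c).$$

The limit can be any odd polynomial in $a$, so it can approximate a narrow bump at $a=1$ on $[0,3]$. For $1<j_0<3$, a narrow peak of almost constant height then follows $c\approx j_0-2$.

### Matched excitation and inhibition

To find the exact constant, we consider chains in which inhibitory rates track excitatory rates. Fix $W_{EI}$, $W_{II}$ and $\alpha$, with $1+W_{II}$ invertible, and let

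$$W_{EE}=1+W_{EI}+\eta R_E,\qquad W_{IE}=1+W_{II}+\eta R_I,\qquad g_{E,I}^{-1}(r)=r+\eta f_{E,I}(r)+o(\eta).$$

Here $R_E,R_I$ are polynomials of degree at most one in $S$, the functions $f_E,f_I$ are odd, and the expansion holds in $C^1$ on bounded sets. Under the stimulus $\eta j$, bounded steady states obey

$$
\begin{aligned}
W_{EI}(r_I-r_E)&=\eta\,[R_Er_E-f_E(r_E)+\alpha j]+o(\eta),\\
(1+W_{II})(r_I-r_E)&=\eta\,[R_Ir_E-f_I(r_I)+(1-\alpha)j]+o(\eta).
\end{aligned}
$$

So $r_I-r_E\to0$. Eliminating this difference, any limit $u$ of the rates satisfies

$$(1+W_{II})[f_E(u)-R_Eu]-W_{EI}[f_I(u)-R_Iu]=[\alpha(1+W_{II})-(1-\alpha)W_{EI}]\,j .$$

The coefficient of $S^2u$ is $\mu_0=4(\tilde w_{EI}\tilde w_{IE}-\tilde w_{EE}\tilde w_{II})/\eta$. We consider the resonant case $\mu_0>0$. Dividing by $\mu_0$ gives the *matched equation*

$$S^2u-2SM(u)+F(u)=\Gamma(S)\,j.\tag{16}$$

Now $M$ and $F$ are linear combinations of $u,f_E,f_I$, and $\Gamma$ is a polynomial of degree at most one.

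At a uniform state of rate $u$, consider a perturbation with $\cos k=c$. The determinant of its Jacobian is a positive multiple of

$$\big[(g_E^{-1})'-W_{EE}\big]\big[(g_I^{-1})'+W_{II}\big]+W_{EI}W_{IE}\,\Big|_{S=c}=\eta\mu_0\,G_c'(u)+o(\eta),$$

where $G_c(u)=c^2u-2cM(u)+F(u)$. A negative determinant produces a growing mode. Stability of this state for small $\eta$ therefore requires

$$G_c'(u)\ge0\quad\text{for all }|c|\le1.\tag{17}$$

**Theorem 3.** *Let $M,F$ be odd $C^1$ functions and $0<\varepsilon\le1/10$. Suppose that (16) has regular responses with half-width at most $h$ for all $0<j_0\le j_{\max}$, and that:*

*(i) condition (17) holds for $|u|\le(1+\varepsilon)\mathcal A(j_{\max})$;*

*(ii) on each passband, $|U-\mathcal E\cos\theta|\le\varepsilon\mathcal E$, and $\Gamma(c)$ is positive and varies by a factor of at most $1+\varepsilon$.*

*Put $\rho=(1+\varepsilon)^3/(1-\varepsilon)^2$ and $\tilde h=h\sqrt{\rho/(2-\rho)}=(1+O(\varepsilon))h$. Then, for $0<j_1\le j_2\le j_{\max}$,*

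$$|c_{\rm res}(j_2)-c_{\rm res}(j_1)|\le\tilde h\left(\sqrt{\frac{12}{\pi^2+3}}\,\ln\frac{\mathcal A(j_2)}{\mathcal A(j_1)}+K_0\right),\tag{18}$$

*where $K_0$ is an absolute constant. If $M$ and $F$ are cubic polynomials, all values of $c_{\rm res}$ lie within $2\tilde h/\sqrt3$ of one fixed value.*

The proof has three steps.

**(1) The main harmonic.** By (2), the first harmonic of (16) is exactly $[G_c(U)]_1=\Gamma(c)j_0$. Define $D(c,a)=\langle G_c'(ax)\rangle$, a quadratic in $c$ with leading coefficient one. We claim that in the passband

$$(1-\varepsilon)^2D\big(c,(1-\varepsilon)\mathcal E\big)\le\frac{\Gamma(c)j_0}{\mathcal E}\le(1+\varepsilon)^2D\big(c,(1+\varepsilon)\mathcal E\big).\tag{19}$$

Since $G_c$ is odd and nondecreasing, $[G_c(U)]_1$ lies between the values at $\zeta=-\varepsilon$ and $\zeta=\varepsilon$ of

$$\frac4\pi\int_0^{\pi/2}G_c\big(\mathcal E(\cos\theta+\zeta)\big)\cos\theta\,d\theta=\frac{4\mathcal E}\pi\int_0^\infty G_c'(\mathcal Es)\,\big[\omega(s-\zeta)+\omega(-s-\zeta)-1\big]\,ds.$$

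Here $\omega(s)$ equals $1$ for $s<0$, $\sqrt{1-s^2}$ on $[0,1]$, and $0$ for $s>1$. Replacing the bracket by $\sqrt{((1+\zeta)^2-s^2)_+}$ would give $\mathcal E(1+\zeta)^2D(c,(1+\zeta)\mathcal E)$, so it suffices to compare these two kernels.

For $s\ge\varepsilon$, the bracket is $\omega(s-\zeta)$, and the comparison follows from

$$1-(s-\zeta)^2=(1+\zeta-s)(1-\zeta+s).$$

For $s<\varepsilon$ and $\zeta=\varepsilon$, the bracket is $1\le\sqrt{(1+\varepsilon)^2-s^2}$. For $s<\varepsilon$ and $\zeta=-\varepsilon$, it is at least $1-5\varepsilon^2\ge1-\varepsilon$. This proves (19).

**(2) Narrow tuning bounds $D$ at the peak.** Let $H$ be the supremum of $\Gamma(c_{\rm res})j_0/[(1-\varepsilon)^2\mathcal A]$ over all contrasts and all maximizers. It is finite by (19), which also gives $D(c_{\rm res},(1-\varepsilon)\mathcal A)\le H$.

Fix a contrast. Let $c_-$ and $c_+$ be the extreme points of its passband, where $\mathcal E=\mathcal A/2$, and put $B=(1+\varepsilon)\mathcal A/2$. Some lower contrast has peak response $B/(1-\varepsilon)\ge\mathcal A/2$. By regularity its preferred value $c'$ lies in $[c_-,c_+]$, and $D(c',B)\le H$. The function $D(c,B)-(c-c_-)(c-c_+)$ is affine in $c$, so

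$$\min_\pm D(c_\pm,B)\le D(c',B)+(c'-c_-)(c_+-c')\le H+h^2 .$$

Apply the upper bound in (19) at the minimizing endpoint, and use the bound on the variation of $\Gamma$. Taking the supremum gives $H\le\frac\rho2(H+h^2)$. Since $\rho<2$, we conclude that

$$D\big(c_{\rm res},(1-\varepsilon)\mathcal A\big)\le H\le\tilde h^2.\tag{20}$$

**(3) A small value of $D$ bounds the drift.** Let $\bar m(u)$ be the point of $[-1,1]$ nearest to $M'(u)$. For $|c|\le1$, condition (17) gives

$$G_c'=G'_{\bar m}+(c-\bar m)^2+2(\bar m-M')(c-\bar m)\ge(c-\bar m)^2,\tag{21}$$

where $G'_{\bar m}$ means $G_c'(u)$ evaluated at $c=\bar m(u)$. As $\bar m$ is even, we can write $\bar m(u)=\psi(\ell(u))$. Put $X=\ell(x)$ and $s=\ln[(1-\varepsilon)\mathcal A]$. As contrast varies, $s$ ranges over a half-line, and (20)–(21) give

$$\big\langle(\psi(s+X)-c_{\rm res})^2\big\rangle\le\tilde h^2 .\tag{22}$$

We now use the argument behind the variance bound of Cacoullos (1982), written in terms of the zero-bias density of Goldstein and Reinert (1997). If $\varrho$ is the density of $X$, then by (4)

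$$\varrho_*(y)=\sigma^{-2}\int_y^\infty y'\varrho(y')\,dy'$$

is a probability density with the same support. Let $\Psi(s)=\int\psi(s+y)\varrho_*(y)\,dy$. Differentiating the kernel and using $\langle X\rangle=0$,

$$\Psi'(s)=\sigma^{-2}\big\langle X\,(\psi(s+X)-c_{\rm res})\big\rangle .$$

The Cauchy-Schwarz inequality and (22) now give

$$|\Psi'(s)|\le\tilde h/\sigma,\qquad|\Psi(s)-c_{\rm res}|\le\tilde h\Big(\int\varrho_*^2/\varrho\Big)^{1/2}.$$

The integral is finite. Indeed, $\varrho(y)=\frac4\pi x\sqrt{1-x^2}$ with $x=e^y/(2\sqrt e)$, so $\varrho_*/\varrho$ vanishes at the upper end of the support and is $O(|y|)$ as $y\to-\infty$. Integrating $\Psi'$ proves (18) with $K_0=2(\int\varrho_*^2/\varrho)^{1/2}$.

In the cubic case $G_c'$ is affine in $u^2$. Since $\langle x^2\rangle=1/4$,

$$D(c,a)=\tfrac34G_c'(0)+\tfrac14G_c'(a)\ge\tfrac34\big(c-\bar m(0)\big)^2,$$

and (20) gives $|c_{\rm res}-\bar m(0)|\le2\tilde h/\sqrt3$. ∎

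The coefficient $\sqrt{12/(\pi^2+3)}$ in (18) cannot be lowered. Setting $\eta=0$ in $\mathcal B$ turns (9) into a matched equation with constant $\Gamma$, and (7) implies (17). The proofs of existence, uniqueness and parts (b)–(d) of Theorem 1 apply to this equation unchanged. For arbitrarily small $\varepsilon$ it therefore meets the hypotheses of Theorem 3, and it sustains any rate below $1/\sigma$ over arbitrarily many $e$-folds of response.

## Discussion

**Direction of change.** The cubic approximation assigns one direction of shift to each chain. With general gain functions, a single stable chain can reverse that direction any finite number of times. Applying (8) to two paths that begin alike also gives two chains that shift in opposite directions, although they have identical weights and identical gain functions near rest.

**Origin of the limit.** A grating places different cells at different levels of activity. If the intrinsic frequency depends on that level, the cells disagree about it, and (22) shows that the bandwidth is essentially at least as large as their disagreement. The constant $\sigma$ is the standard deviation of logarithmic activity across a cycle of the grating, weighted as in (3). The cubic case of Theorem 3 parallels the anharmonic oscillator, which becomes bistable once its resonance moves by about a linewidth (Landau and Lifshitz, 1969, §29).

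**Scope.** Our chains mark what the architecture permits and are not offered as models of area MT. Their weights are finely tuned, their relaxation is very slow, and we have treated only static stimuli. Theorem 2 involves only measurable quantities and holds on any frequency axis, including octaves. The exact constant is established only under the hypotheses of Theorem 3. For general stable chains with regular responses, we have shown that the best sustained rate lies between $1/\sigma\approx0.966$ and $2/\ln2\approx2.885$, and its value remains open.
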